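# Statistical curriculum learning in linear regression: Intermediate tasks and the minimax risk of $K$ stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical curriculum learning (CL) for linear regression in $\mathbb R^d$. A learner divides $N$ samples between a target model with noise variance $\sigma_0^2$ and $T$ source models with noise variance $\sigma^2$. A learner who knows the distances from the sources to the target needs only one source. We show that a learner who does not know them may have to pass through a sequence of intermediate sources, each closer to the target than the last.

For every $K$, we determine the minimax risk of curricula with $K$ stages, up to a polylogarithmic factor in the budget, provided that $\sigma_0^2/\sigma^2\ge\min\{T,N/d\}$. On one sequence of problems this risk is $d^{2^{1-K}+o(1)}\sigma_0^2/N$ for every fixed $K$, so each additional stage replaces the effective dimension by its square root. We also determine the fully adaptive minimax risk, and show that $\Theta(\log\log d)$ stages are necessary and sufficient to attain it. Finally, we construct instances on which every accurate learner draws $\Omega(d)$ samples at each of many intermediate distances from the target, in order of decreasing distance.

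## 1 Introduction

*Curriculum learning* (CL) [1] approaches a target task through a sequence of other tasks. The usual explanation of its success is computational: each task initializes the optimization of the next. This paper asks whether such a sequence can be necessary when computation is free and only samples are counted.

Xu and Tewari [2] formulated a statistical CL problem in which the learner adaptively samples from a target regression model and from $T$ source models. They showed that an oracle who knows the distances between the models may spend the entire budget on one of them. Cohen, Meir and Weinberger [3] studied learners without this knowledge. They proposed an algorithm with multiple elimination rounds, and posed the problem of finding tight minimax bounds. The upper bounds in both works estimate each source parameter separately, which in regression requires $N\gtrsim dT$. In that range regression behaves much like Gaussian mean estimation, on which [3] concentrates. Neither work shows that an intermediate task is ever needed.

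We allow the budget to be too small to fit all the sources. Most sources must then be judged from fewer than $d$ samples. This is done through the residuals of the current estimate, and the error of that estimate acts as noise in the comparison. Learning a moderately close source reduces this noise and makes a closer source recognizable. We prove that this process cannot be bypassed, and determine how far it advances in a given number of stages.

**Contributions**

- We determine the minimax risk of $K$-stage curricula for every $K$ (Theorems 1 and 3). The upper bound is attained in polynomial time, without knowledge of any distance. The resulting hierarchy has a polynomial gap at every fixed $K$, and its depth is $\Theta(\log\log d)$.
- We determine the fully adaptive minimax risk. If some source is within distance $q$ of the target, then up to logarithmic factors this risk is
$$\min\left\{\frac{d\sigma_0^2}{N},\ q^2+\frac{\sigma_0^2+d\sigma^2+\sigma_0\sigma\sqrt{dT}}{N}+\frac{dT\sigma_0^2}{N^2}\right\}.$$
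The last term is present even for noiseless sources. A greedy gradient scheduler attains this risk even when the models have different, unknown feature covariances (Theorem 2).
- We construct instances on which every accurate learner samples along a curriculum that runs from distant sources to close ones (Theorem 4).

The upper bounds assume that the sources are sufficiently less noisy than the target (Assumption 1). The lower bounds hold for all noise levels.

**Paper outline.** Section 2 formulates the problem. Section 3 explains the role of intermediate tasks and defines the rate. Section 4 presents the algorithms, and Section 5 the lower bounds. Section 6 lists open questions. Related work and proofs are in the appendix.

## 2 Problem setting

**The linear regression CL problem.** Let $T\ge2$ and $N\ge d\ge4$. A sample from model $t\in\{0,1,\dots,T\}$ is a pair $(X,Y)$ with
$$\mathcal M_t:\quad Y=\langle X,\theta_t\rangle+\epsilon,\qquad X\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,\sigma_t^2),$$
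where $X$ and $\epsilon$ are independent. Model $0$ is the target, and $\sigma_0>0$. The sources $t\in[T]$ have $\sigma_t=\sigma\ge0$. The variances are known and the parameters are unknown. The loss $\|\hat\theta-\theta_0\|^2$ is the excess prediction error on the target.

Let $Q_t:=\|\theta_t-\theta_0\|$, and consider the class
$$\Psi(q):=\Big\{(\theta_0,\dots,\theta_T):\ \min_{t\in[T]}Q_t\le q\Big\}.$$
This is the semi-local set of [3] with one constrained distance. The other sources are arbitrary.

**Curricula with $K$ stages.** At the start of each stage, the learner decides how many samples to draw from each model. The decision may depend on all earlier stages and on internal randomness. At most $N$ samples are drawn in total, and the output is an arbitrary function of them. Define
$$L_K(N):=\inf_{K\text{-stage algorithms}}\ \sup_{\Psi(q)}\ \mathbb E\|\hat\theta-\theta_0\|^2 .$$
We write $L_\infty(N)$ when the number of stages is unrestricted, as in [2, 3].

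**Assumption 1.** $\sigma_0^2\ge\sigma^2\cdot(T\wedge N/d)$.

The assumption covers every budget when $T\le\sigma_0^2/\sigma^2$, which is the condition under which the algorithm of [3] is guaranteed to match its weak oracle in one round. It also covers every $T$ when $\sigma^2\le d\sigma_0^2/N$.

## 3 Intermediate tasks and the rate of a curriculum

We first describe the mechanism informally. Suppose that $\sigma=q=0$. In mean estimation this case is immediate for $N\ge 2T$. One sample reveals each source, and choosing the source nearest to the target sample mean gives risk $O(\sigma_0^2\log T/N)$ in one stage.

**Comparing sources from few samples.** In regression, let $U$ be the least squares (LS) estimate from the target, whose squared error is about $r=d\sigma_0^2/N$. Let $\hat\theta$ be a current estimate with squared error $R\le r$. We call it the *anchor*. From $m$ samples of a source, the learner can correlate the residuals of the anchor with $\langle X,U-\hat\theta\rangle$. This compares the values $Q_t^2$ at resolution $\sqrt{Rr/m}$. A source that wins the comparison can be fitted in the next stage, and becomes a better anchor.

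Suppose that stage $k$ reduces the number of plausible sources by a factor $b_k$. A stage can fit about $N/d$ sources, so a hard instance has $b_k\gtrsim N/d$. To find a source that will survive stage $k+1$, stage $k$ has to inspect about $b_kb_{k+1}$ sources. Hence the anchor errors should obey
$$R_1\approx r,\qquad R_{k+1}\approx\sqrt{R_k\,r\,b_kb_{k+1}/N}.$$

**The rate.** For a real budget $n\ge d$, define
$$r(n):=\frac{d\sigma_0^2}{n},\qquad F(n):=q^2+\frac{\sigma_0^2+d\sigma^2+\sigma_0\sigma\sqrt{dT}}{n}+\frac{dT\sigma_0^2}{n^2}.$$
Let $\varphi(m):=d\sigma^2/m$ for $m>d$, and $\varphi(m):=\infty$ for $m\le d$. This represents the error of fitting a source from $m$ samples. Let
$$\mathcal B_K(n):=\Big\{b\in[1,\infty)^K:\ \prod_{k=1}^Kb_k\le T,\quad b_k\ge n/d\ \text{ for all }k<K\Big\},$$
$$\Lambda_K(n):=\sup_{b\in\mathcal B_K(n)}\ \min\left\{r(n)\prod_{k=1}^{K-1}\Big(\frac{b_kb_{k+1}}{n}\Big)^{2^{k-K}},\ \varphi\Big(\frac n{b_K}\Big)\right\},\tag{1}$$
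with $\sup\emptyset=0$. The rates are
$$\mathcal R_K(n):=r(n)\wedge\big(F(n)+\Lambda_K(n)\big),\qquad \mathcal R_\infty(n):=r(n)\wedge F(n).$$
Thus $\Lambda_K$ is the cost of having only $K$ stages.

**Proposition 1.** *(i) If $\sigma=0$, then*
$$\Lambda_K(n)=\frac{\sigma_0^2}{d}\Big(\frac{d^2}{n}\Big)^{2^{1-K}}\Big(\frac{Td^K}{n^K}\Big)^{\gamma_K}\,\mathbb 1\big[n\le dT^{1/K}\big],$$
*where $\gamma_1=0$, $\gamma_2=1/2$, and $\gamma_K=3/4$ for $K\ge3$.*

*(ii) For every $\sigma$ and every $K\ge2$, $\ \Lambda_K(n)\le d^{2^{1-K}}\cdot dT\sigma_0^2/n^2$.*

By (i), the cost can vanish abruptly at $n=dT^{1/K}$. We therefore place the logarithmic slack of our bounds in the budget. By (ii), $\Lambda_K\le2F$ as soon as
$$K\ge K_*:=1+\lceil\log_2\log_2d\rceil .$$

## 4 A CL algorithm and risk upper bound

**Batches and scores.** The algorithm works with a reduced budget $\bar N\ge d$. Let $\ell:=\lceil4\log N\rceil$, and let $A$ be a large numerical constant. A *batch of weight* $\nu\ge1$ consists of $\lceil A\ell\nu\rceil$ fresh samples from one model. A *fit of weight* $\nu\ge d$ is the LS estimate from such a batch. A *pilot* is a fit of weight $\bar N$ to the target.

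Given an anchor $\hat\theta$ and a pilot $U$, the *score of weight* $\nu$ of source $t$ is an unbiased estimate of $\|U-\hat\theta\|^2-\|U-\theta_t\|^2$. If $\sigma^2\le r(\bar N)$, we take a batch $(x_j,y_j)_{j\le n}$ of weight $\nu$, form the residuals $e_j=y_j-\langle x_j,\hat\theta\rangle$, and set
$$s_t:=\sigma^2+\frac1n\sum_{j=1}^ne_j\big(2\langle x_j,U-\hat\theta\rangle-e_j\big).\tag{2}$$
If $\sigma^2>r(\bar N)$, then Assumption 1 gives $T\le\sigma_0^2/\sigma^2<\bar N/d$, so all sources can be fitted. We then take two fits $\bar\theta',\bar\theta''$ of weight $\nu$ to source $t$, and set
$$s_t:=\|U-\hat\theta\|^2-\langle U-\bar\theta',U-\bar\theta''\rangle.\tag{3}$$

**Algorithm 1.** Let $I:=\lfloor\log_2T\rfloor$ and $\nu_i:=\bar N/2^i$. Start a pool $\mathcal P$ with one pilot. If $\bar N<T$, return that pilot. Otherwise set $\mathcal T_0=[T]$, and do the following for $k=1,\dots,K$.

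1. *Subsample.* For $i=0,\dots,I$, draw a uniformly random subset $G_{k,i}\subseteq\mathcal T_{k-1}$ of size $|\mathcal T_{k-1}|\wedge\ell2^{i+1}$. In particular, $G_{k,I}=\mathcal T_{k-1}$.
2. *Fit.* For each $i$ with $\nu_i\ge d$, add to $\mathcal P$ a fit of weight $\nu_i$ to each source in $G_{k,i}$. If $k>1$, also add a fit of weight $\bar N$ to each of the previous winners $w_{k-1,0},\dots,w_{k-1,I}$.
3. *Choose the anchor.* Let $\hat\theta_k$ be the element of $\mathcal P$ nearest to a fresh pilot.
4. *Score.* Using $\hat\theta_k$ and one more fresh pilot, compute a score $s_{t,i}$ of weight $\nu_i$ for each $i$ and each $t\in G_{k,i}$. The *winner* $w_{k,i}$ maximizes $s_{t,i}$ over $G_{k,i}$.
5. *Eliminate.* Set $\mathcal T_k:=\{w_{k,I}\}\cup\{t\in\mathcal T_{k-1}:s_{t,I}\ge0.9\max_us_{u,I}\}$.

Return $\hat\theta_K$.

**Description of Algorithm 1.** The sample sizes in iteration $k$ are determined by $\mathcal T_{k-1}$, the previous winners and the random subsets. Each iteration is therefore a single stage, and the initial pilot is drawn in the first. Small subsets permit accurate comparisons, while large subsets are more likely to contain a close source. The algorithm does not know the right balance, so it tries all dyadic sizes.

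**Theorem 1.** *There is a numerical constant $C$ such that the following holds. Suppose that Assumption 1 holds and that $\bar N:=N/(CK\log^3N)\ge d$. Then Algorithm 1 uses at most $N$ samples and, for every $q\ge0$,*
$$\sup_{\Psi(q)}\mathbb E\|\hat\theta_K-\theta_0\|^2\le C\,\mathcal R_K(\bar N).$$

**Extension to unknown covariance matrices.** The models of [2] have features $X\sim\mathcal N(0,\Sigma_t)$ with well-conditioned $\Sigma_t$. Suppose that $\kappa^{-1}I_d\preceq\Sigma_t\preceq\kappa I_d$ for all $t$, where only $\kappa$ is known. The following greedy scheduler handles this case.

**Algorithm 2.** Initialize $\hat\theta$ with a pilot, and repeat the following $\lceil4\kappa^2\log d\rceil$ times.

1. Using a fresh pilot, compute the score (2) of weight $\bar N/T$ for every source.
2. Draw a batch of weight $\bar N$ from the source with the highest score, and set $\hat\theta\leftarrow\hat\theta+\frac1{\kappa n}\sum_je_jx_j$.

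Return whichever of the first and last iterates is nearer to a fresh pilot.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\bar N:=N/(C_\kappa\log^3N)\ge d$, where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$. Run Algorithm 2 if $T\le\bar N$ and $\sigma^2\le r(\bar N)$, and Algorithm 1 with $K=2$ otherwise, with $A$ depending on $\kappa$. The risk over $\Psi(q)$ is then at most $C_\kappa\mathcal R_\infty(\bar N)$, uniformly over the covariance matrices.*

## 5 Minimax risk lower bounds

**The hard instances.** We place the sources at the leaves of a tree. Each node carries an independent Gaussian vector, and a source parameter is the sum of the vectors along its path. The target equals a uniformly chosen leaf.

Until the learner has drawn order $d$ samples below a node, the unknown vector at that node masks the differences between its children. Within one stage, the learner may therefore identify the next node on the path to the target, but not the node after it. The argument applies to all sampling rules and estimators, including those that pool several sources.

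**Theorem 3.** *There is a numerical constant $c>0$ such that, for all $\sigma,q\ge0$ and $K\ge1$,*
$$L_K(N)\ge c\,\mathcal R_K\big(10^4K^{3/2}N\big)\qquad\text{and}\qquad L_\infty(N)\ge c\,\mathcal R_\infty(N).$$

For $K\le K_*$, Theorems 1 and 3 match up to a polylogarithmic factor in the budget. The next corollary covers all larger $K$.

**Corollary 1.** *Suppose that Assumption 1 holds and that $N\ge Cd\log^4N$, for a large numerical constant $C$. For every $K\in[K_*,\infty]$, the risk $L_K(N)$ equals $\mathcal R_\infty(N)$ up to a factor polylogarithmic in $N$.*

**Every stage matters.** A single sequence of problems separates all levels of the hierarchy.

**Corollary 2.** *Let $q=0$, $\sigma^2\le\sigma_0^2/d$, $T=\lceil e^{\sqrt{\log d}}\rceil$ and $N=\lceil d\log^4d\rceil$. As $d\to\infty$, for every fixed $K$,*
$$L_K(N)=\frac{\sigma_0^2}{N}\,d^{\,2^{1-K}+o(1)},\qquad L_\infty(N)=\frac{\sigma_0^2}{N}\,d^{\,o(1)}.$$
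*If $K\le\frac12\log_2\log d$, then $L_K(N)/L_\infty(N)$ grows faster than every power of $\log d$.*

**Every accurate learner follows a curriculum.** Theorem 3 counts stages. The next result places no limit on stages, and describes which sources the learner has to sample. Define
$$\rho_k:=\frac{\sigma_0^2}{25N}\,d^{\,2^{-k}},\qquad \mathcal S_k:=\{t\in[T]:\rho_k\le Q_t^2\le8\rho_k\}.$$

**Theorem 4.** *For every $K$ there are $T_K$ and $d_K$ such that the following holds for $d\ge d_K$, $T_K\le T\le d$ and any $\sigma\ge0$. There is a prior on $\Psi(0)$ under which every CL algorithm, with probability at least $0.9$, satisfies one of two alternatives:*

1. *Its loss is at least $\rho_K/24$.*
2. *For every $k\in[K]$, it draws at least $d/10$ samples from $\mathcal S_k$ before it has drawn $d/100$ samples in total from the sources with $Q_t^2<\rho_k$.*

When $\sigma=0$, an oracle recovers the target on these instances from $d$ samples of one source. If also $T=d^{o(1)}$, Corollary 1 shows that a learner can avoid the first alternative with a budget of $d\,\mathrm{polylog}(d)$. Any learner that does so must work through $\mathcal S_1,\mathcal S_2,\dots,\mathcal S_K$ in this order.

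## 6 Future research

We have not determined $L_K$ when Assumption 1 fails, and our logarithmic factors are not optimized. Under unknown covariance matrices, Algorithm 2 uses order $\log d$ stages, and we do not know whether order $\log\log d$ stages suffice. It would also be interesting to find which nonlinear models make intermediate tasks necessary.

---

## Appendix

**Organization of the appendix.** Appendix A reviews related work. Appendices B and C collect notation and standard bounds. Appendices D and E prove the upper bounds, and Appendix F proves the lower bounds. Appendix G proves Proposition 1 and the corollaries.

## A Related work

The closest works are [2] and [3]. When one source equals the target, the lower bound of [2] is of order $(\sigma_0^2\log T+d\sigma^2)/N$. Its algorithm fits every source and validates the fits on the target. The resulting upper bound contains the term $dT\sigma^2/N$; see [3] for a discussion of its revised form. The guarantee of [3] is relative to a weak oracle, which does not distinguish between sources with $Q_t^2\lesssim d\sigma_0^2/N$. Its worst case over $\Psi(0)$ is therefore the target-only rate. We take validation on the target from [2], and repeated elimination from [3]. Neither work has a lower bound that depends on the number of stages.

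Adaptation to unknown sources with fixed sample sizes is studied in [4, 5, 6], and active sampling for a shared representation in [7]. Curricula are known to have computational benefits, for example for parities [8]. In gradual domain adaptation [9], a sequence of intermediate distributions is supplied to the learner. In our setting the best source is available from the start, and intermediate tasks are needed in order to recognize it.

Several of our ingredients have precedents. Regression tasks are compared from fewer than $d$ samples in [10]. Jain et al. [11] alternate gradient steps with tests of batches against a reference batch, which is the closest precedent for Algorithm 2. Their batches are given in advance, and the relevant ones are numerous. Scheduling by prediction gain appears in [12, 2]. Random subsets of all dyadic sizes are used for bandits in [13]. Exponents involving $2^{-K}$ are familiar from batched bandits [14, 15], and round elimination is used for best-arm identification in [16]. Our prior is a vector version of Derrida's generalized random energy model [17].

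## B Notation conventions

We write $[T]=\{1,\dots,T\}$, $a\wedge b=\min\{a,b\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Constants $c,C$ may change from line to line. We use three standard facts.

- **(G1)** [18] For an $m\times n$ standard Gaussian matrix with $m\le n$, each of the bounds $s_{\min}\ge\sqrt n-\sqrt m-u$ and $s_{\max}\le\sqrt n+\sqrt m+u$ fails with probability at most $e^{-u^2/2}$.
- **(G2)** [19] Each of the bounds $\chi_k^2\le k+2\sqrt{ku}+2u$ and $\chi_k^2\ge k-2\sqrt{ku}$ fails with probability at most $e^{-u}$. In particular, $\mathbb P[\chi_k^2\ge2k]\le e^{-k/8}$ and $\mathbb P[\chi_k^2\le k/2]\le e^{-k/16}$.
- **(G3)** [20] Among balls of a given radius, a Gaussian measure gives the most mass to the ball centered at its mean.

## C High probability bounds

**Lemma 1.** *Let $\varepsilon\in(0,1)$, suppose that $\kappa^{-1}I_d\preceq\Sigma_t\preceq\kappa I_d$, and let $A=A(\varepsilon,\kappa)$ be large enough. Consider a batch of weight $\nu$ and size $n$ from $\mathcal M_t$. If $\nu\ge d$, let $\bar\theta$ be its fit. Each of the following holds with probability at least $1-3e^{-\ell}$.*

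*(a) $\|\bar\theta-\theta_t\|\le\varepsilon\sigma_t\sqrt{d/\nu}$.*

*(b) $|\langle\bar\theta-\theta_t,v\rangle|\le\varepsilon\sigma_t\|v\|/\sqrt\nu$, for a fixed vector $v$.*

*(c) For fixed linear functions $f,g$ of a sample, the empirical mean of $fg$ is within $\varepsilon\sqrt{\mathbb Ef^2\,\mathbb Eg^2/\nu}$ of its expectation.*

*Moreover, $\mathbb E\|\bar\theta-\theta_t\|^4\le(d\sigma_t^2/\nu)^2$.*

*Proof.* Suppose that $\nu\ge d$. By (G1), the design matrix satisfies $\mathbf X^\top\mathbf X\succeq nI_d/(4\kappa)$ with probability at least $1-e^{-\ell}$. Given such a design, $\bar\theta-\theta_t$ is a centered Gaussian vector with covariance at most $4\kappa\sigma_t^2I_d/n$. Then (a) follows from (G2), and (b) from the Gaussian tail bound.

By rotation invariance, $\|\bar\theta-\theta_t\|^2_{\Sigma_t}$ is distributed as $\sigma_t^2\chi_d^2/\chi^2_{n-d+1}$, with independent numerator and denominator. Its second moment is $\sigma_t^4d(d+2)/((n-d-1)(n-d-3))$, which gives the moment bound.

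Part (c) is Bernstein's inequality for products of centered Gaussian variables [21, Lemma 2.7.7 and Theorem 2.8.1]. ∎

## D Proof of Theorem 1

Write $r=r(\bar N)$, $F=F(\bar N)$, $a=\sigma_0^2/\bar N$ and $R_k=\|\hat\theta_k-\theta_0\|^2$. Fix $\varepsilon=10^{-3}$, and a source $t^*$ with $Q_{t^*}\le q$.

If $\bar N<T$, then $\mathcal R_K(\bar N)=r$, and the pilot has risk at most $r$. So assume $\bar N\ge T$. Every weight then satisfies $\nu_i\ge\bar N/T\ge1$, and
$$a+r/\nu_i+\sigma\sqrt{r/\nu_i}\le F.\tag{4}$$
Each stage uses $O(A\ell^2(I+1)\bar N)=O(\bar N\log^3N)$ samples, so the budget is respected.

### D.1 The good event

We apply Lemma 1(a) to every fit and pilot. We apply parts (b) and (c) where indicated below, each time conditionally on the batches that the algorithm has used earlier.

We also require that each $G_{k,i}$ contain one of the $\lceil|\mathcal T_{k-1}|/2^{i+1}\rceil$ members of $\mathcal T_{k-1}$ closest to the target. For given $k$ and $i$, this fails with probability at most $e^{-\ell}$.

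There are $O(N^2)$ requirements in all, so they hold together with probability $1-O(N^{-2})$. We work on this event until Section D.4. Taking $i=\lfloor\log_2b\rfloor$ in the last requirement gives the following property.

**(H)** If $\emptyset\ne S\subseteq\mathcal T_{k-1}$ and $b=|\mathcal T_{k-1}|/|S|$, then some $G_{k,i}$ with $\nu_i\ge\bar N/b$ contains a source $t$ with $Q_t\le\max_{u\in S}Q_u$.

### D.2 One stage

**The anchor.** Let $U$ be the pilot of step 3. By Lemma 1(b), for each $p\in\mathcal P$ the quantity $\|p-U\|^2-\|\theta_0-U\|^2$ is within $2\varepsilon\sqrt a\,\|p-\theta_0\|$ of $\|p-\theta_0\|^2$. Comparing $\hat\theta_k$ with $p$ and completing squares gives
$$\sqrt{R_k}\le\min_{p\in\mathcal P}\|p-\theta_0\|+2\varepsilon\sqrt a.\tag{5}$$
The pool contains a pilot, so $R_k\le r$. If at stage $k$ it contains a fit of weight $\nu$ to source $t$, then (5) and Lemma 1(a) give
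$$R_k\le2Q_t^2+d\sigma^2/\nu+a.\tag{6}$$

**Lemma 2 (scores).** *At each stage $k$ there is a number $\tilde R$, with $|\tilde R-R_k|\le2\varepsilon\sqrt{aR_k}$, such that for all $i$ and all $t\in G_{k,i}$,*
$$\big|s_{t,i}-(\tilde R-Q_t^2)\big|\le\frac1{100}\Big(Q_t^2+F+\sqrt{R_kr/\nu_i}\Big).$$

*Proof.* Let $U$ be the pilot of step 4, and write $\nu=\nu_i$. Set $\tilde R:=R_k+2\langle\theta_0-\hat\theta_k,U-\theta_0\rangle$. Lemma 1(b) gives the bound on $|\tilde R-R_k|$. Given $U$ and $\hat\theta_k$, the score has mean
$$\|U-\hat\theta_k\|^2-\|U-\theta_t\|^2=\tilde R-Q_t^2+2\langle\theta_t-\theta_0,U-\theta_0\rangle .$$
By Lemma 1(b), the last term has magnitude at most $2\varepsilon Q_t\sqrt a\le\varepsilon(Q_t^2+a)$. It remains to bound the deviation of the score from this mean.

For the score (2), put $h=\sqrt{R_k}+\sigma\le2\sqrt r$. A residual has standard deviation at most $Q_t+h$, and $\|U-\hat\theta_k\|\le2\sqrt r$. By Lemma 1(c), the deviation is at most
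$$\frac{\varepsilon(Q_t+h)(Q_t+6\sqrt r)}{\sqrt\nu}\le\varepsilon\Big(5Q_t^2+\frac{4r}{\nu}+6h\sqrt{r/\nu}\Big).$$

For the score (3), let $z',z''$ be the errors of the two fits. The deviation is $\langle U-\theta_t,z'+z''\rangle-\langle z',z''\rangle$. In this case $\sigma^2/\nu\le T\sigma^2/\bar N\le a$. By Lemma 1(a) and (b), the deviation has magnitude at most
$$\frac{2\varepsilon(Q_t+\sqrt r)\sigma}{\sqrt\nu}+\frac{\varepsilon^2\sqrt d\,\sigma^2}{\nu}\le\varepsilon\Big(Q_t^2+a+3\sigma\sqrt{r/\nu}\Big).$$

In both cases, (4) bounds the total error by $6\varepsilon(Q_t^2+F+\sqrt{R_kr/\nu})$. ∎

**The next anchor.** Let $k<K$, $t\in G_{k,i}$ and $w=w_{k,i}$. Since $s_{w,i}\ge s_{t,i}$, Lemma 2 gives $2Q_w^2\le3Q_t^2+F+\sqrt{R_kr/\nu_i}$. The winner is fitted with weight $\bar N$ at stage $k+1$, so (6) yields
$$R_{k+1}\le3Q_t^2+2F+\sqrt{R_kr/\nu_i}\qquad\text{for all }t\in G_{k,i}.\tag{7}$$

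**Lemma 3 (elimination).** *If $t^*\in\mathcal T_{k-1}$ and $R_k\ge100F$, then $t^*\in\mathcal T_k$, and every $t\in\mathcal T_k$ has $Q_t^2\le R_k/6$.*

*Proof.* We have $|\tilde R-R_k|\le R_k/100$. By (4), we also have $F+\sqrt{R_kr/\nu_I}\le0.11R_k$. Lemma 2 therefore gives
$$0.988R_k-1.01Q_t^2\le s_{t,I}\le1.02R_k-0.99Q_t^2 .$$
Since $Q_{t^*}^2\le F\le R_k/100$, the score of $t^*$ is at least $0.97R_k$. No score exceeds $1.02R_k$, so $t^*$ is retained. Every retained source has score at least $0.873R_k$, and hence $0.99Q_t^2\le0.147R_k$. ∎

### D.3 All stages

Suppose that $R_K>121F$. The pool only grows, so (5) gives $\sqrt{R_K}\le\sqrt{R_k}+\sqrt F$. Thus $R_k\ge100F$ for all $k\le K$, and by induction Lemma 3 applies at every stage. Set $b_k:=|\mathcal T_{k-1}|/|\mathcal T_k|$. Then $b_k\ge1$ and $\prod_kb_k\le T$.

First, suppose that $\bar N/b_k>d$. By (H) with $S=\mathcal T_k$, stage $k$ fits a source with $Q_t^2\le R_k/6$, using weight at least $\bar N/b_k$. By (6) and $a\le R_k/100$,
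$$R_k\le2d\sigma^2b_k/\bar N\le2\sigma^2.\tag{8}$$
If $k<K$, then (7) with $t=t^*$ and $i=I$, together with (4), would give $R_{k+1}\le7F$, a contradiction. Hence $b\in\mathcal B_K(\bar N)$. For $k=K$, (8) gives $R_K\le2\varphi(\bar N/b_K)$, a bound that is trivial when $\bar N/b_K\le d$.

Second, let $k<K$, and apply (H) with $S=\mathcal T_{k+1}\subseteq\mathcal T_{k-1}$. Some $G_{k,i}$ with $\nu_i\ge\bar N/(b_kb_{k+1})$ contains a source with $Q_t^2\le R_{k+1}/6$. Insert this source in (7), and use $F\le R_{k+1}/100$. This gives
$$R_{k+1}\le3\sqrt{R_k\,r\,b_kb_{k+1}/\bar N}.$$
Since $R_1\le r$, iteration yields
$$R_K\le9r\prod_{k=1}^{K-1}(b_kb_{k+1}/\bar N)^{2^{k-K}}.$$

The two bounds on $R_K$ show that $R_K\le9\Lambda_K(\bar N)$. On the good event we therefore always have $R_K\le r\wedge(121F+9\Lambda_K(\bar N))$.

### D.4 The risk

Let $p_0$ be the initial pilot, and $U$ the pilot of step 3 at stage $K$. By the choice of the anchor, on every outcome
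$$\|\hat\theta_K-\theta_0\|\le\|p_0-\theta_0\|+2\|U-\theta_0\|.$$
The moment bound of Lemma 1 gives $\mathbb ER_K^2\le81r^2$. By Cauchy–Schwarz, the complement of the good event contributes $O(r/N)=O(a)$ to the risk. Since $a\le r\wedge F$, the theorem follows. ∎

## E Proof of Theorem 2

If $\bar N<T$, the pilot suffices. If $\sigma^2>r$, then Algorithm 1 uses the score (3). Its analysis then involves only Lemma 1(a), Lemma 1(b) and the moment bound, which hold for general $\Sigma_t$. In this case $T<\bar N/d$, so $\Lambda_2(\bar N)=0$ and the claim follows.

It remains to analyze Algorithm 2 when $T\le\bar N$ and $\sigma^2\le r$. It uses $O_\kappa(\bar N\log^2N)$ samples. Below, $C$ depends on $\kappa$ but not on $\varepsilon$, and we take $\varepsilon$ small in terms of $\kappa$. As before, all applications of Lemma 1 hold together with probability $1-O(N^{-2})$.

Consider one iteration. Put $v=\theta_0-\hat\theta$, $R=\|v\|^2$, $g_t=\Sigma_t(\theta_t-\hat\theta)$, and
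$$\Delta_t:=2\langle g_t,v\rangle-\|\theta_t-\hat\theta\|^2_{\Sigma_t}=\|v\|^2_{\Sigma_t}-\|\theta_t-\theta_0\|^2_{\Sigma_t}.$$
The score (2) has conditional mean $\Delta_t+2\langle g_t,U-\theta_0\rangle$. Let $u_t=Q_t+\sqrt R$ and $\nu=\bar N/T$. Lemma 1(b), Lemma 1(c) and (4) give
$$|s_t-\Delta_t|\le C\varepsilon\Big(u_t\sqrt a+\frac{(u_t+\sigma)(u_t+\sqrt r)}{\sqrt\nu}\Big)\le\xi\,(Q_t^2+R+F),$$
where $\xi=O_\kappa(\varepsilon)$. Take $\xi\le1/(2\kappa)$. Comparing the chosen source $w$ with $t^*$ gives
$$\Delta_w+\xi Q_w^2\ge R/\kappa-2\xi R-(\kappa+3)F.\tag{9}$$
Since $\Delta_w\le\kappa R-Q_w^2/\kappa$, it follows that $Q_w^2\le8\kappa^2(R+F)$. Substituting this back in (9), with $\xi$ small, gives $\Delta_w\ge R/(2\kappa)-CF$.

Because $\|g_w\|^2\le\kappa\|\theta_w-\hat\theta\|^2_{\Sigma_w}$, the exact gradient step satisfies
$$\|v-g_w/\kappa\|^2\le R-\Delta_w/\kappa\le\Big(1-\frac1{2\kappa^2}\Big)R+CF .$$
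By Lemma 1(c), applied to each coordinate, the empirical gradient has squared error at most
$$C\varepsilon^2(u_w^2+\sigma^2)d/\bar N\le C\varepsilon^2(R+F).$$
For small $\varepsilon$, the new squared error is therefore at most $(1-\frac1{4\kappa^2})R+CF$.

The first iterate has squared error at most $r$, so the last has squared error at most $r/d+CF\le CF$. By (5), the output has squared error at most $C(r\wedge F)$. The argument of Section D.4 converts this into a risk bound. ∎

## F Minimax lower bounds: Proofs for Section 5

### F.1 A reduction of the target samples

Let $\alpha:=\sigma_0^2/(25N)$. We replace access to the target by a single observation, given before the first stage:
$$U=\theta_0+\sqrt\alpha\,Z,\qquad Z\sim\mathcal N(0,I_d).$$
From $U$ the learner can simulate $N$ target samples. It draws a design $\mathbf X\in\mathbb R^{N\times d}$, and adds to $\mathbf XU$ an independent centered Gaussian vector with covariance $\sigma_0^2I_N-\alpha\mathbf X\mathbf X^\top$. This is possible when $\|\mathbf X\|\le5\sqrt N$, which by (G1) fails with probability at most $e^{-9N/2}<0.01$.

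We work in the modified experiment from now on. To bound a minimax risk below by $x/5$, it suffices to find a prior under which every admissible algorithm has the following property: with probability at least $1/4$, the instance lies in $\Psi(q)$ and the loss is at least $x$.

### F.2 Two Gaussian lemmas

A *sample with parameter* $\zeta$ is a regression sample with parameter $\zeta$ and noise variance $\sigma^2$.

**Lemma 4 (estimation).** *Let $\zeta\sim\mathcal N(0,\tau I_d)$ with $0<\tau\le\alpha$. An estimator observes $\zeta+\sqrt\alpha Z$ and $n$ samples with parameter $\zeta$. If $n\le d/2$ or $n\tau\le\sigma^2$, then its squared error is below $d\tau/24$ with probability at most $2e^{-d/32}$.*

*Proof.* Given $\zeta+\sqrt\alpha Z$, the posterior is an isotropic Gaussian with variance at least $\tau/2$ per coordinate. If $n\le d/2$, the samples leave this variance unchanged on the kernel of the design $\mathbf X$, which has dimension at least $d/2$.

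Otherwise $n\ge1$ and $n\tau\le\sigma^2$. By (G2), $\|\mathbf X\|_F^2\le2nd$ except with probability $e^{-d/8}$. At least $d/2$ eigenvalues of $\mathbf X^\top\mathbf X$ are then at most $4n$. In the corresponding directions the posterior precision is at most $2/\tau+4n/\sigma^2\le6/\tau$.

In both cases, (G3) bounds the conditional probability of error below $d\tau/24$ by $\mathbb P[\chi^2_{\lceil d/2\rceil}\le d/4]\le e^{-d/32}$. ∎

The next lemma quantifies how a common component that has not been learned hides a finer one.

**Lemma 5 (masking).** *Let $0\le\tau\le\alpha$, $0<\tau'\le\alpha$ and $s\ge\alpha$. Take independent vectors $\zeta\sim\mathcal N(0,\tau I_d)$, $\ \zeta',\zeta''\sim\mathcal N(0,\tau'I_d)$ and $W\sim\mathcal N(0,sI_d)$. Observe $m$ samples with parameter $\zeta$, $\ n$ samples with parameter $\zeta+\zeta'$, and a vector $U$. Let $D$ be the total variation distance between the laws of these observations when $U=\zeta+\zeta'+W$ and when $U=\zeta+\zeta''+W$.*

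*(a) If $\tau>0$ and $m+n\le d/4$, then $D\le12\tau'\sqrt{n/(\alpha\tau)}+e^{-d/32}$.*

*(b) If $\tau=m=0$ and $n\le d/4$, then $D\le12\sqrt{n\tau'/\alpha}+e^{-d/32}$.*

*(c) If $\tau=m=0$ and $\sigma>0$, then $D\le3\tau'\sqrt{nd/(\alpha\sigma^2)}$.*

*Proof.* If $n=0$ then $D=0$, so let $n\ge1$. Condition on the two designs $\mathbf X_1,\mathbf X_2$. Let $\mathbf X$ be their vertical concatenation, and let $V$ be the vector of responses.

Under both laws, $(V,U)$ is a centered Gaussian vector. The covariance $\Sigma_V$ of $V$ is the same under both, and $U$ has covariance $uI_d$ with $u=\tau+\tau'+s$. The two covariance matrices of $(\Sigma_V^{-1/2}V,\ U/\sqrt u)$ thus have the form
$$\Gamma=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix},\qquad\Gamma'=\begin{pmatrix}I&B'\\B'^\top&I\end{pmatrix},\qquad B-B'=\frac{\tau'}{\sqrt u}\,\Sigma_V^{-1/2}\begin{pmatrix}0\\\mathbf X_2\end{pmatrix}.$$
Since $W$ is independent of $V$, Cauchy–Schwarz gives $\|B\|,\|B'\|\le\sqrt{(\tau+\tau')/u}\le\sqrt{2/3}$. Hence $\Gamma,\Gamma'\succeq I/6$. The sum of the two Kullback–Leibler divergences between the laws is
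$$\tfrac12\operatorname{Tr}\big[(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\Gamma^{-1}\big]\le18\|\Gamma-\Gamma'\|_F^2=36\|B-B'\|_F^2 .$$
By Pinsker's inequality, the conditional total variation distance is at most
$$3\|B-B'\|_F\le\frac{3\tau'\|\mathbf X_2\|_F}{\sqrt{\alpha\,\lambda_{\min}(\Sigma_V)}}.$$

If $m+n\le d/4$, then (G1) gives $\mathbf X\mathbf X^\top\succeq(d/16)I$ except with probability $e^{-d/32}$. Now use $\Sigma_V\succeq\tau\mathbf X\mathbf X^\top$ for (a), $\ \Sigma_V\succeq\tau'\mathbf X\mathbf X^\top$ for (b), and $\Sigma_V\succeq\sigma^2I$ for (c). Averaging over the designs, with $\mathbb E\|\mathbf X_2\|_F\le\sqrt{nd}$, completes the proof. ∎

### F.3 The tree prior

Fix a depth $M$, positive integers $\beta_1,\dots,\beta_M$ with product at most $T$, and variances $\tau_1,\dots,\tau_M\in(0,\alpha]$. Identify the leaves $j\in[\beta_1]\times\dots\times[\beta_M]$ with sources, and give any remaining source the parameter $0$.

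For each prefix $j_{1:k}$, draw $\zeta_{j_{1:k}}\sim\mathcal N(0,\tau_kI_d)$ independently, and set
$$\theta_j=\sum_{k=1}^M\zeta_{j_{1:k}}.$$
Draw a uniform leaf $J$, and let $\theta_0=\theta_J$. Every such instance lies in $\Psi(0)$.

For $0\le k\le M$, let $\mathbb P_k$ denote the experiment with these sources and with
$$U=\sum_{i\le k}\zeta_{J_{1:i}}+\sum_{i>k}\zeta''_i+\sqrt\alpha\,Z,$$
where the vectors $\zeta_i''\sim\mathcal N(0,\tau_iI_d)$ are independent of everything else. The actual experiment is $\mathbb P_M$. Under $\mathbb P_k$, the suffix $J_{k+1:M}$ is uniform, and is independent of the pair consisting of $J_{1:k}$ and the entire run of the algorithm.

The *record* of a run consists of $U$, the random seed, and the source indices and samples obtained so far.

**Lemma 6 (one level).** *Let $0\le k<M$. Let $H$ be the record of an algorithm, stopped by a rule that may depend on $J$ and on the record so far. Let $\mathcal E$ be the event that $H$ contains at most $n$ samples from leaves below $J_{1:k+1}$ and, if $k\ge1$, at most $m$ samples from leaves below $J_{1:k}$.*

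*Let $D$ be a bound from Lemma 5 for $(\tau,\tau')=(\tau_k,\tau_{k+1})$, where $\tau_0=m=0$ if $k=0$. Then $\mathbb P_{k+1}[\mathcal E]\ge\mathbb P_k[\mathcal E]-D$. Moreover, the laws of $(J,H)$ under $\mathbb P_k$ and $\mathbb P_{k+1}$ are within total variation distance $\mathbb P_k[\mathcal E^c]+D$.*

*Proof.* We simulate the run from the observations of Lemma 5, with $\zeta=\zeta_{J_{1:k}}$ (zero if $k=0$), $\ \zeta'=\zeta_{J_{1:k+1}}$, $\ \zeta''=\zeta''_{k+1}$, and $W=\sum_{i>k+1}\zeta_i''+\sqrt\alpha Z$. Draw $J$, the seed and all other node vectors, and add $\sum_{i<k}\zeta_{J_{1:i}}$ to the observed $U$.

A leaf below $J_{1:k+1}$ has parameter $\zeta+\zeta'+v$ with $v$ known. To answer a request for it, take the next of the $n$ samples $(x,y)$ and return $(x,y+\langle x,v\rangle)$. If $k\ge1$, the other leaves below $J_{1:k}$ are served in the same way from the $m$ samples. All remaining sources have known parameters. Abort if a bound defining $\mathcal E$ would be exceeded.

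Under the two laws of Lemma 5, the simulation reproduces $(J,H)$ on $\mathcal E$ under $\mathbb P_{k+1}$ and $\mathbb P_k$, respectively. Hence $|\mathbb P_k[\mathcal A\cap\mathcal E]-\mathbb P_{k+1}[\mathcal A\cap\mathcal E]|\le D$ for every event $\mathcal A$ determined by $(J,H)$. The first claim follows at once. The second follows from
$$\mathbb P_k[\mathcal A]\le\mathbb P_k[\mathcal A\cap\mathcal E]+\mathbb P_k[\mathcal E^c]\le\mathbb P_{k+1}[\mathcal A]+D+\mathbb P_k[\mathcal E^c].\qquad∎$$

Finally, condition on $J$ and on all node vectors except $\zeta_J$. Only $U$ and the samples from leaf $J$ involve $\zeta_J$. Lemma 4 therefore shows that, if $n\le d/2$ or $n\tau_M\le\sigma^2$,
$$\mathbb P_M\big[\text{leaf }J\text{ is sampled at most }n\text{ times, and the loss is below }d\tau_M/24\big]\le2e^{-d/32}.\tag{10}$$

### F.4 Proof of Theorem 3: Unrestricted learners

It suffices to prove $L_\infty(N)\ge c\,(d\alpha\wedge x)$ for each of the five summands $x$ of $F(N)$. Summands equal to zero can be skipped.

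**The term $\sigma_0^2/N$.** Let $\theta_1=-\theta_2$ be a fixed vector of norm $\sqrt\alpha/2$, let the other sources be zero, and choose $\theta_0$ uniformly from $\{\theta_1,\theta_2\}$. Only $U$ is informative, and the best test errs with probability $\mathbb P[\mathcal N(0,1)>1/2]>0.3$. Thus $L_\infty(N)\ge\alpha/20$. This proves the entire bound when $d<10^4$, so assume $d\ge10^4$.

**The term $q^2$.** Set all sources to zero, and draw $\theta_0\sim\mathcal N(0,\tau I_d)$ with $\tau=\alpha\wedge q^2/(2d)$. The instance lies in $\Psi(q)$ except with probability $e^{-d/8}$. Apply Lemma 4 with $n=0$.

**The term $d\sigma^2/N$.** Let all $T+1$ parameters equal a single draw from $\mathcal N(0,\tau I_d)$, with $\tau=\alpha\wedge\sigma^2/N$. Apply Lemma 4 with $n=N$.

**The two terms involving $T$.** Use the tree prior with $M=1$ and $\beta_1=T$. Put $\bar n=4N/T$, $\ n=\lfloor\bar n\rfloor$ and $\gamma=10^{-4}$. Consider the two choices
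$$\tau_1=\alpha\wedge\frac{\gamma\alpha}{\bar n}\qquad\text{and}\qquad\tau_1=\alpha\wedge\sqrt{\frac{\gamma\alpha\sigma^2}{\bar nd}} .$$
Up to constants, $d\tau_1$ is $d\alpha\wedge dT\sigma_0^2/N^2$ for the first choice, and $d\alpha\wedge\sigma_0\sigma\sqrt{dT}/N$ for the second. We may assume $d\tau_1>\alpha$, since otherwise the bound $\alpha/20$ suffices.

For the first choice, this assumption gives $n\le\gamma d$, and Lemma 5(b) gives $D\le0.13$. For the second, it gives $n\tau_1\le\gamma\alpha\sigma^2/(d\tau_1)\le\sigma^2$, and Lemma 5(c) gives $D\le0.03$. In both cases (10) applies.

Under $\mathbb P_0$, the leaf $J$ is independent of the run. By Markov's inequality it is sampled at most $n$ times with probability at least $3/4$. By Lemma 6, this probability is at least $0.62$ under $\mathbb P_1$. By (10), the loss is at least $d\tau_1/24$ with probability at least $0.6$. This proves $L_\infty(N)\ge c\,\mathcal R_\infty(N)$.

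### F.5 Proof of Theorem 3: Learners with $K$ stages

Put $\lambda=10^4K^{3/2}$, $\ N'=\lambda N$ and $\eta=1/(12K)$. Then $\lambda\ge240\eta^{-3/2}$.

Section F.4 gives $L_K(N)\ge c\,\mathcal R_\infty(N')$. If $d<\lambda$, then $\mathcal R_K(N')\le\sigma_0^2/N$. If $T>N'$, then $\mathcal R_K(N')=\mathcal R_\infty(N')$. In either case we are done, so assume $d\ge\lambda$ and $T\le N'$. It suffices to show that $L_K(N)\ge c\,\Lambda_K(N')$.

**The parameters.** Fix $b\in\mathcal B_K(N')$ for which the minimum in (1) is positive. Use the tree prior with $M=K$ and $\beta_k=\lfloor b_k\rfloor\ge b_k/2$. Define
$$\tau_1=\frac{\sigma_0^2}{N'}=\frac{25\alpha}{\lambda},\qquad\tau_{k+1}=\sqrt{\tau_k\,\frac{\sigma_0^2}{N'}\,\frac{b_kb_{k+1}}{N'}},$$
and then replace $\tau_K$ by $\tau_K\wedge\varphi(N'/b_K)/d$. Since $b_kb_{k+1}\le T\le N'$, all these variances are at most $\alpha$. Moreover, $d\tau_K$ equals the minimum in (1) at $n=N'$.

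For $1\le k<K$, let
$$m_k=\Big\lfloor\frac{N}{\eta\beta_k}\Big\rfloor,\qquad n_k=\Big\lfloor\frac{N}{\eta\beta_k\beta_{k+1}}\Big\rfloor .$$
Since $b_k\ge N'/d$, we have $n_k\le m_k\le2d/(\eta\lambda)\le d/8$. We also have $\tau_{k+1}^2n_k/(\alpha\tau_k)\le100/(\eta\lambda^2)$. Lemma 5(a) therefore gives
$$D\le\frac{120}{\lambda\sqrt\eta}+e^{-d/32}\le\eta.\tag{11}$$

**The induction.** Let $H_k$ be the record after stage $k$. For $0\le k<K$, let $\omega_k$ be the total variation distance between the laws of $(J,H_k)$ under $\mathbb P_k$ and $\mathbb P_{k+1}$. We claim that $\omega_k\le3k\eta$.

The record $H_0$ consists of $U$ and the seed. In all the experiments it has the same law and is independent of $J$, so $\omega_0=0$.

For $k\ge1$, let $\mathcal E_k$ be the event that the first $k$ stages draw at most $m_k$ samples below $J_{1:k}$ and at most $n_k$ samples below $J_{1:k+1}$. Under $\mathbb P_{k-1}$, the pair $(J_k,J_{k+1})$ is independent of $J_{1:k-1}$ and the run. The two counts thus have means at most $N/\beta_k$ and $N/(\beta_k\beta_{k+1})$. Markov's inequality gives $\mathbb P_{k-1}[\mathcal E_k^c]\le2\eta$.

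The allocation of stage $k$ is fixed before its samples are seen. Hence $\mathcal E_k$ is determined by $(J,H_{k-1})$, and $\mathbb P_k[\mathcal E_k^c]\le2\eta+\omega_{k-1}$. Lemma 6 and (11) now give $\omega_k\le\omega_{k-1}+3\eta$, which proves the claim.

**The last stage.** Let $n=\lfloor N/(\eta\beta_K)\rfloor$. The total number of samples from leaf $J$ is determined by $(J,H_{K-1})$. It exceeds $n$ with probability at most $\eta$ under $\mathbb P_{K-1}$, and hence with probability at most $\eta+\omega_{K-1}\le1/4$ under $\mathbb P_K$.

We have $n\le N'/(2b_K)$. If $N'/b_K\le d$, then $n\le d/2$. Otherwise $\tau_K\le\sigma^2b_K/N'$, so $n\tau_K\le\sigma^2$. By (10), the loss is at least $d\tau_K/24$ with probability at least $0.7$. Taking the supremum over $b$ completes the proof. ∎

### F.6 Proof of Theorem 4

Let $\eta=1/(400K^2)$ and $\beta=\lfloor T^{1/K}\rfloor$. Choose $T_K$ so that $\beta\ge18/\eta^3$. Use the tree prior with
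$$M=K+1,\qquad\beta_1=1,\qquad\beta_2=\dots=\beta_M=\beta,\qquad\tau_k=\alpha\,d^{\,2^{1-k}-1}.$$
Then $d\tau_{k+1}=\rho_k$ and $\tau_{k+1}^2=\alpha\tau_k/d$. Throughout, $d$ is large in terms of $K$.

**The distances.** Let $t$ be a leaf below $J_{1:k}$ but not below $J_{1:k+1}$. Then $\theta_t-\theta_0$ is a centered isotropic Gaussian vector, with variance $2\sum_{i>k}\tau_i\in[2\tau_{k+1},4\tau_{k+1}]$ per coordinate.

Since $T\le d$, (G2) and a union bound show that the following holds with probability at least $0.99$. For every $k\in[K]$, all such leaves have $Q_t^2\in[\rho_k,8\rho_k]$, and the sources outside the tree have $Q_t^2\ge d\alpha/2>8\rho_1$. As $8\rho_{k+1}<\rho_k$, on this event $\mathcal S_k$ is exactly the set of leaves below $J_{1:k}$ but not below $J_{1:k+1}$. The sources with $Q_t^2<\rho_k$ are exactly the leaves below $J_{1:k+1}$.

**The order of sampling.** Put $m=\lfloor d/8\rfloor$ and $n=\lfloor m/(\eta\beta)\rfloor$, so that $n\le\eta^2d/144$. For $k\in[K]$, let $H_k$ be the record up to the $m$th sample below $J_{1:k}$, or the full record if there is no such sample. Let $\mathcal E_k$ be the event that $H_k$ contains at most $n$ samples below $J_{1:k+1}$.

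Under $\mathbb P_k$, the index $J_{k+1}$ is independent of $(J_{1:k},H_k)$, so $\mathbb P_k[\mathcal E_k^c]\le\eta$. By Lemmas 5(a) and 6, the laws of $(J,H_k)$ under $\mathbb P_k$ and $\mathbb P_{k+1}$ are within distance
$$\eta+12\sqrt{n/d}+e^{-d/32}\le3\eta .$$
For $i\ge k$, the pair $(J,H_k)$ is a function of $(J,H_i)$. Summing these distances over $i=k,\dots,K$ gives $\mathbb P_M[\mathcal E_k^c]\le\eta+3K\eta$. Hence all the events $\mathcal E_k$ hold together with probability at least $1-4K^2\eta=0.99$.

By (10), except with probability $2e^{-d/32}$, either the loss is at least $\rho_K/24$ or leaf $J$ is sampled more than $m$ times. In the latter case each $H_k$ contains exactly $m$ samples below $J_{1:k}$. On the events above, at least $m-n\ge d/10$ of them come from $\mathcal S_k$, and at most $n<d/100$ come from closer sources. The exceptional events, including the one in Section F.1, have total probability below $0.1$. ∎

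## G Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* (i) When $\sigma=0$, only vectors with $b_K\ge n/d$ contribute to (1). Such a vector exists in $\mathcal B_K(n)$ exactly when $(n/d)^K\le T$. At $b_1=\dots=b_K=n/d$, the objective equals $r(n)(n/d^2)^{1-2^{1-K}}$.

The objective is a monomial in $b$, so it is maximized by multiplying the coordinate with the largest exponent by the remaining factor $Td^K/n^K$. That exponent is $0$ for $K=1$ and $1/2$ for $K=2$. For $K\ge3$ it is $3/4$, attained at $b_{K-1}$.

(ii) If $\mathcal B_K(n)$ is nonempty, then $T\ge b_1\ge n/d$. Since $b_kb_{k+1}\le T$,
$$\Lambda_K(n)\le r(n)\,\frac Tn\Big(\frac nT\Big)^{2^{1-K}}\le r(n)\,\frac Tn\,d^{\,2^{1-K}}.\qquad∎$$

*Proof of Corollary 1.* For $K\ge K_*$ we have $L_\infty\le L_K\le L_{K_*}$, and $\mathcal R_{K_*}\le3\mathcal R_\infty$. Also, $\mathcal R_\infty(N/\lambda)\le\lambda^2\mathcal R_\infty(N)$ for $\lambda\ge1$. Apply Theorem 1 with $K_*$ stages, and Theorem 3. ∎

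*Proof of Corollary 2.* Let $d$ be large and $K\le K_*$. Assumption 1 holds and $\bar N\ge d$. With $N'=10^4K^{3/2}N$ we have $(N'/d)^K\le T$, so the choice $b_k\equiv N'/d$ is feasible in (1). It gives $\mathcal R_K(N')\ge\sigma_0^2d^{2^{1-K}}/N'$. Theorem 3, Theorem 1 and Proposition 1(ii) now yield
$$cK^{-3/2}\,d^{\,2^{1-K}}\le\frac{NL_K(N)}{\sigma_0^2}\le CT\log^4d\cdot d^{\,2^{1-K}},$$
where for $K=1$ the upper bound uses $\mathcal R_1\le r$. This proves the claim for fixed $K$.

Taking $K=K_*$, and using Theorem 3, gives $c\le NL_\infty(N)/\sigma_0^2\le CT\log^4d$. Finally, if $K\le\frac12\log_2\log d$, then $d^{2^{1-K}}\ge e^{2\sqrt{\log d}}$. Hence $L_K/L_\infty\ge e^{\sqrt{\log d}}/\mathrm{polylog}(d)$. ∎
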